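# The Cost of Lowering a String to a Mountain Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the work needed to lower a piecewise linear path halfway to the mountain-pass level. The path starts as the segment between two minimizers. Its links and steps are shorter than a small constant, and its excess over the mountain-pass level may at most double. The function has a bounded Hessian and exactly three critical points, and its gradient has norm at least $\varepsilon$ away from them. We show that the worst-case work is polynomial in $1/\varepsilon$ in at most three variables, is $\exp(\Theta(1/\varepsilon))$ in every fixed dimension $n\ge4$, and is $\exp(\Theta(1/\varepsilon^2))$ when the dimension is unrestricted. The lower bounds hold for every implementation of the elastic string algorithm that obeys these restrictions, even if it knows the function completely.

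## 1 Introduction

If $x_a$ and $x_b$ are strict minimizers of a smooth coercive function $f:\mathbb R^n\to\mathbb R$, then the mountain-pass theorem [1] provides a critical point at the level

$$\gamma=\inf_p\ \max\{f[p(t)]:t\in[0,1]\},\tag{1.1}$$

where $p$ ranges over the paths from $x_a$ to $x_b$. In chemistry this point is the transition state of a reaction. Formula (1.1) suggests computing it by choosing a path and gradually lowering it. This is the plan of the Choi–McKenna algorithm [6], the nudged elastic band [11], the string method [7], and the elastic string algorithm of Moré and Munson [15].

Moré and Munson prove convergence results as the number of breakpoints tends to infinity, and they observe that a few dozen breakpoints suffice on their benchmarks. Later work has refined the convergence theory of path methods. Cameron, Kohn, and Vanden-Eijnden [4] show that a curve moving by steepest descent converges to a minimum energy path when there are finitely many critical points, all minimizers or saddles of index one. Van Koten and Luskin [17] prove local convergence of a discrete string method. Liu, Chen, and Ortner [14] obtain optimal discretization errors. These results do not bound the work needed to get from the initial path to the vicinity of the mountain pass.

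We show that this work can be exponential even if $f$ has only two minimizers and one saddle point, and the gradient has norm at least $\varepsilon$ away from them. The lower bounds apply to methods that start from the segment $[x_a,x_b]$, keep links and steps short, and do not raise the path far above its initial height. For a fixed small link length, the worst-case work is as follows.

| Dimension | Work |
|---|---|
| $n\le3$ | polynomial in $1/\varepsilon$ |
| fixed $n\ge4$ | $\exp(\Theta(1/\varepsilon))$ |
| unrestricted | $\exp(\Theta(1/\varepsilon^2))$ |

The obstruction is geometric and does not come from a lack of information about $f$. In four variables, exhaustive search on a grid finds a low path with polynomially many evaluations, but no gradual deformation reaches one in polynomially many steps.

The underlying fact, that a short loop may bound only disks of exponential area, is familiar from Dehn functions of groups, as is the use of Stokes' theorem to prove it [8]. The closest algorithmic precedent we know is the work of Hastings and Freedman [10], who use complexes derived from group presentations to slow down path-integral Monte Carlo. Hass, Lagarias, and Thurston [9] prove exponential area bounds for embedded disks in $\mathbb R^3$. Our contribution is to produce the phenomenon in the sublevel sets of a function with no additional critical points, even approximate ones, and to determine the sharp rates and the least dimension. We also borrow Smale's solenoid [16], the gated coordinates of Carmon, Duchi, Hinder, and Sidford [5], and Bowen's device of counting separated orbits [3].

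Section 2 defines the functions and the methods. Section 3 reduces the lower bounds to the construction of a suitable canyon, and Sections 4 and 5 construct the canyons. Sections 6 and 7 prove the upper bounds. Section 8 returns to the elastic string algorithm.

## 2 Landscapes and Strings

We write $c$ and $C$ for positive constants that may change from line to line and are absolute unless stated otherwise. We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, $\chi'>0$ on $(0,1)$, and $\chi$ convex near $0$. The height of the segment and its excess over the mountain-pass level are

$$\nu_0=\max\{f(x):x\in[x_a,x_b]\},\qquad \Delta=\nu_0-\gamma .$$

**Definition 2.1** *Let $0<\varepsilon\le\frac12$. A smooth coercive function $f:\mathbb R^n\to\mathbb R$ belongs to $\mathcal F(n,\varepsilon)$ if its critical set $Z$ consists of two nondegenerate minimizers $x_a,x_b$ and one nondegenerate saddle point $x^*$ of Morse index one, if $\|x_b-x_a\|\le2$ and $\Delta\ge\varepsilon$, and if*

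$$\|\nabla^2f(x)\|\le1,\qquad \|\nabla f(x)\|\ge\varepsilon\min\{1,\operatorname{dist}(x,Z)\},\qquad x\in\mathbb R^n.\tag{2.1}$$

For such a function the mountain-pass theorem gives $\gamma=f(x^*)>\max\{f(x_a),f(x_b)\}$. The Hessian bound gives $\Delta\le\nu_0-\min f\le2$ and $f(x)\le\gamma+\frac12\operatorname{dist}(x,Z)^2$. Hence

$$\|\nabla f(x)\|\ge\tfrac12\varepsilon\sqrt\Delta\qquad\text{if } f(x)\ge\gamma+\tfrac18\Delta.\tag{2.2}$$

Our methods work in the set

$$\Omega=\{x:f(x)\le\nu_0+\Delta\}.$$

On $\Omega$ we have $\|\nabla f\|^2\le2(f-\min f)\le8$. The set $\Omega$ is connected, since each component contains a minimizer and $[x_a,x_b]\subset\Omega$. Every steepest descent curve in $\Omega$ comes within distance $1$ of $Z$ after length at most $4/\varepsilon$. Therefore

$$\operatorname{diam}\Omega\le C/\varepsilon.\tag{2.3}$$

A *string* is a piecewise linear path from $x_a$ to $x_b$. Its *height* is the largest value of $f$ at a breakpoint.

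**Definition 2.2** *A run with resolution $h$ is a finite sequence of strings with the following properties.*

1. *All links have length at most $h$, and all breakpoints lie in $\Omega$.*
2. *Any two consecutive strings have monotone piecewise linear parameterizations $p,\tilde p$ with $\|p(t)-\tilde p(t)\|\le h$ for all $t$.*
3. *The first string lies in $[x_a,x_b]$, and the last has height at most $\gamma+\frac12\Delta$.*

*The work of the run is the total number of links in its strings. The least work of a run is $W(f,h)$.*

Thus a run may move, add, delete, and redistribute breakpoints. It may double the initial error in the height, and it only has to end by halving that error.

Adding variables does not make the problem easier. If $f\in\mathcal F(n,\varepsilon)$ and $\tilde f(x,w)=f(x)+\frac12\|w\|^2$ with $w\in\mathbb R^k$, then $\tilde f\in\mathcal F(n+k,\varepsilon)$. Setting $w=0$ turns a run for $\tilde f$ into a run for $f$, so

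$$W(\tilde f,h)=W(f,h).\tag{2.4}$$

## 3 Canyons

We write points as $(x,s)\in\mathbb R^d\times\mathbb R$ and let $e$ be the first coordinate vector of $\mathbb R^d$. Our examples have a canyon with high walls, whose floor descends slowly as $s$ goes from $0$ to $K$. The initial segment lies on the floor at $s=0$, and the saddle point lies beyond $s=K$.

**Definition 3.1** *Let $A\ge1$, $0<\rho\le\frac12$, and $K\ge2$. A canyon of length $K$ and winding $N$ is a smooth function $U:\mathbb R^d\times\mathbb R\to[0,20]$ with the following properties.*

(U1) *$\|\nabla U\|\le A$ and $\|\nabla^2U\|\le A$ everywhere, and $\nabla_xU=0$ for $\|x\|\ge A$.*

(U2) *$U=0$ on the two shafts $B(\pm e,\rho)\times\mathbb R$, on $[-e,e]\times\{0\}$, and for $s\ge K+1$.*

(U3) *$\partial_sU\le A\|\nabla_xU\|$.*

(U4) *On $\{U<20,\ s<K\}$ there is a smooth closed one-form $\omega$ that vanishes on the shafts, has norm at most $A$ where $s>K-1$, and has integral $N$ over $[-e,e]\times\{0\}$.*

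Condition (U3) lets the walls move at bounded speed and sink freely, but it does not let flat ground rise. This is what excludes additional critical points.

**Lemma 3.2** *Given a canyon, there is a function $f\in\mathcal F(d+1,c/K)$ with $\Delta\ge c$ and*

$$W(f,h)\ge cN/h^2,\qquad 0<h\le c,$$

*where $c>0$ depends only on $A$ and $\rho$. The infimum in (1.1) is attained by a path with three linear pieces and length $2K+6$.*

**Proof.** In this proof constants may depend on $A$ and $\rho$. Write $\langle t\rangle=(1+\|t\|^2)^{1/2}$, $S=K+2$, and $\eta=1/S$.

Let $w$ be a smooth even function with $w(0)=1$, $w(\pm1)=0$, and $w'=1$ on $[2,\infty)$, whose only critical points are $0,\pm1$, all nondegenerate. Define

$$D(x)=w(x_1)+\langle(x_2,\dots,x_d)\rangle-1 .$$

The first two derivatives of $D$ are bounded independently of $d$, and $\|\nabla D(x)\|\ge c\min\{1,\operatorname{dist}(x,\{0,\pm e\})\}$. Choose $t_0\in(0,\frac14)$ such that $\{D\le3t_0\}\subset B(e,\rho)\cup B(-e,\rho)$. Choose $t_1\ge1$ such that $D\le t_1$ on $B(0,A)$.

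Let $\beta(t)=1-\chi(t/t_0-1)$. Let $b$ be a smooth even function supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $b(0)=1$, $b''(0)<0$, and $b(\frac12)>0$. For $t\ge0$ set

$$\Psi(t,s)=g(t)+\beta(t)\big[\eta\langle s\rangle-b(s)\big]+(1-\beta(t))\Big[\eta\langle s-S\rangle-\frac{20\,b(s-S)}{1+t}\Big].$$

Here $g$ is smooth and nondecreasing, with $g'\ge1+22\max|\beta'|$ on $[0,2t_0]$, $g=0$ on $[3t_0,t_1]$, and $g'=1$ on $[t_1+1,\infty)$. The two brackets differ by at most $22$. Hence $\partial_t\Psi\ge0$ everywhere, $\partial_t\Psi\ge1$ for $t\le2t_0$, and $\partial_t\Psi\ge c$ for $|s-S|\le\frac12$. The function

$$f(x,s)=U(x,s)+\Psi(D(x),s)$$

is coercive and has bounded first and second derivatives.

We estimate $\nabla f$ in four regions. In the first three, $U$ vanishes locally.

* Suppose $D\le2t_0$. Then $\|\nabla_xf\|\ge c\operatorname{dist}(x,\{\pm e\})$, which is at least $c$ if $D\ge t_0$. If $D\le t_0$, we also have $|\partial_sf|\ge\eta|s|/\langle s\rangle$.
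* Suppose $D>2t_0$ and $|s-S|\le\frac12$. Then $\|\nabla_xf\|\ge c\min\{1,\|x\|\}$ and $|\partial_sf|\ge\frac12\eta|s-S|$.
* Suppose $D>2t_0$ and $s\ge S+\frac12$. Then $\partial_sf\ge\eta/3$.
* Suppose $D>2t_0$ and $s\le S-\frac12$. Then $\partial_s\Psi\le-\eta/3$. If $\nabla_xU\ne0$, then $3t_0\le D\le t_1$ and $s\le S-1$, so that $\nabla_xf=\nabla_xU$. In either case (U3) gives $\partial_sf\le-\eta/3+A\|\nabla_xf\|$. Thus $\|\nabla f\|\ge c\eta$.

It follows that the only critical points are $x_a=(-e,0)$, $x_b=(e,0)$, and $x^*=(0,S)$, and that the gradient bound in (2.1) holds with $\varepsilon=c\eta$. At each critical point the Hessian is the direct sum of a positive multiple of $\nabla^2D$ and a positive number. These points are therefore nondegenerate, with Morse indices $0,0,1$.

We have $\gamma=\eta-10$ and $\nu_0=\Psi(1,0)=\eta\langle S\rangle\in[1,1+\eta]$. Hence

$$10\le\Delta\le11,\qquad \nu_0+\Delta\le13,\qquad \gamma+\tfrac12\Delta\le-4.$$

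The path through $x_a$, $(-e,S)$, $(e,S)$, $x_b$ has maximum $\gamma$, because $\Psi(0,s)$ increases for $s\ge0$ and $\partial_t\Psi\ge0$.

It remains to bound the work. Note that

$$f\ge U\ge0\qquad\text{outside the shafts when } s\le K+1.\tag{3.1}$$

Let $\zeta(s)=\chi(2K-1-2s)$, so that $\zeta=1$ for $s\le K-1$ and $\zeta=0$ for $s\ge K-\frac12$. By (3.1) and (U2), the form $\alpha=\zeta\omega$, extended by zero to $s\ge K$, is smooth on $\{f<20\}$. By (U4), $d\alpha=\zeta'\,ds\wedge\omega$ has norm at most $C$.

Consider a run with $2h\sup\|\nabla f\|\le1$. The linear homotopy between consecutive strings with $m$ and $\tilde m$ links stays within $2h$ of the breakpoints, and hence in $\{f\le14\}$. Its area is at most $h^2(m+\tilde m)$. By Stokes' theorem, the integrals of $\alpha$ over the two strings differ by at most $Ch^2(m+\tilde m)$.

The integral over the first string is $N$. On the last string $f\le-3$, so by (3.1) each of its points with $s\le K$ lies in a shaft. The integral over the last string is therefore $0$. Summing over the run shows that the work is at least $cN/h^2$. Dividing $f$ by a constant, so that $\|\nabla^2f\|\le1$, completes the proof. ■

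## 4 Lower Bounds: Fixed Dimension

We now construct a canyon whose cross section is a solid torus in $\mathbb R^3$. At each stage the torus is wound twice around its former position, and then the walls between the two strands sink. Let $\Gamma$ be the circle of radius $3$ about the origin in the horizontal plane. Let $T_r=\{x:\operatorname{dist}(x,\Gamma)\le r\}$, and fix $q\in\Gamma$.

**Lemma 4.1** *There is a smooth family of diffeomorphisms $\varphi_\tau$ of $\mathbb R^3$, $0\le\tau\le1$, with $\varphi_0$ the identity and $\varphi_\tau(q)=q$, such that $\varphi=\varphi_1$ maps $T_2$ into $T_1$ and doubles the winding number of loops in $T_2$ about the vertical axis.*

**Proof.** The curve

$$\theta\mapsto\big((3+\tfrac12\cos\theta)\cos2\theta,\ (3+\tfrac12\cos\theta)\sin2\theta,\ \tfrac12\sin\theta\big)$$

lies in the interior of $T_1$ and has winding number two. It is a $(2,1)$ torus knot and hence is unknotted. By the isotopy extension theorem [12, Chapter 8], an isotopy of $\mathbb R^3$ carries $\Gamma$ onto this curve with matching orientation. For small $r$ it carries $T_r$ into the interior of $T_1$.

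Precede this isotopy by one that compresses $T_2$ radially into $T_r$. Follow it by one, supported in the interior of $T_1$, that returns the image of $q$ to $q$. Finally replace the resulting family $\varphi_\tau$ by $\varphi_\tau-\varphi_\tau(q)+q$, which changes neither $\varphi_0$ nor $\varphi_1$. ■

**Theorem 4.2** *There is a constant $c>0$ such that, for all $\varepsilon\le c$ and $n\ge4$, some $f\in\mathcal F(n,\varepsilon)$ has $\Delta\ge c$ and*

$$W(f,h)\ge h^{-2}\exp(c/\varepsilon),\qquad 0<h\le c.$$

*For this function the infimum in (1.1) is attained by a path with three linear pieces and length $O(1/\varepsilon)$.*

**Proof.** Let $V:\mathbb R^3\to[0,20]$ be smooth, with $V=0$ on $T_1$ and $V=20$ outside $T_2$. If $V(\varphi^{-1}(x))<20$, then $x\in\varphi(T_2)\subset T_1$ and $V(x)=0$. Hence

$$V\circ\varphi^{-1}\ge V.\tag{4.1}$$

Let $K\ge2$ be an integer. For $s=k+\tau$, with $k\in\{0,\dots,K-2\}$ and $\tau\in[0,1]$, define

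$$U(x,s)=\big(1-\chi(2\tau-1)\big)\,V\big(\varphi_{\chi(2\tau)}^{-1}(x)\big)+\chi(2\tau-1)\,V(x).$$

For all other $s$ let $U(x,s)=(1-\chi(s-K))V(x)$.

The function $U$ is smooth. It satisfies (U1) with a constant independent of $K$, since all stages are identical and $U$ is independent of $x$ outside a fixed compact set. In the first half of a stage, $\partial_sU=-\langle v,\nabla_xU\rangle$, where the velocity $v$ of the isotopy is bounded on that compact set. Elsewhere $\partial_sU\le0$, by (4.1) and $V\ge0$. This proves (U3). Moreover, $U=0$ on $T_1\times\{0\}$. Since the isotopy fixes $q$, we also have $U=0$ on $B\times\mathbb R$ for a small open ball $B$ about $q$.

To construct $\omega$, let $\Phi_s=\varphi_{\chi(2\tau)}\circ\varphi^k$ for $s=k+\tau$ as above. Let $\Phi_s$ be the identity for $s\le0$, and let $\Phi_s=\varphi^{K-1}$ for $s\ge K-1$. The map

$$\Pi(x,s)=\varphi^{K-1}\big(\Phi_s^{-1}(x)\big)$$

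is smooth, and it sends $\{U<20,\ s<K\}$ into $T_2$. Indeed, in the first half of stage $k$ we have $y=\varphi_{\chi(2\tau)}^{-1}(x)\in T_2$ and $\Pi=\varphi^{K-1-k}(y)$. In all other cases $x\in T_2$, and $\Pi$ is a nonnegative power of $\varphi$ applied to $x$.

Let $\omega_1$ be the pullback by $\Pi$ of $d\theta/2\pi$, where $\theta$ is the angle about the vertical axis. This form is closed, equals $d\theta/2\pi$ for $s>K-1$, and has integral $2^{K-1}$ over $\Gamma\times\{0\}$.

On the convex set $B\times(-\infty,K)$ write $\omega_1=du$. Since $\Pi(q,s)=q$, we can take $u(q,s)=0$ for all $s$. Let $\kappa(x)$ be a cutoff function supported in $B$ and equal to $1$ on a smaller open ball $B'$ about $q$. The closed form $\omega=\omega_1-d(\kappa u)$ vanishes where $x\in B'$. It is bounded independently of $K$ for $s>K-1$.

Delete from $\Gamma$ a short open arc about $q$ whose closure lies in $B'$. The integral of $\omega$ over the remaining arc, at $s=0$, is $2^{K-1}$. Any smooth embedded arc is the image of $[-e,e]$ under a diffeomorphism of $\mathbb R^3$. After this fixed change of the variable $x$, all of (U1)–(U4) hold with $N=2^{K-1}$ and with $A,\rho$ independent of $K$.

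Lemma 3.2, with $K$ a small multiple of $1/\varepsilon$, proves the result for $n=4$. Equation (2.4) extends it to $n>4$. ■

In this example the derivatives of $f$ of each order $k\ge2$ are bounded independently of $\varepsilon$. So are the inverses of the Hessians at the three critical points. Neither more smoothness nor good conditioning at the solution removes the difficulty.

## 5 Lower Bounds: Large Dimension

In large dimension we obtain of order $K^2$ doublings in a canyon of length $K$. The cross sections are sublevel sets of a single function $G$. They shrink from a set containing a ball to an exponentially long tube, and no approximate critical value is passed on the way.

Let $R$ be large, $T=\lfloor\delta R^2\rfloor$, and $N=2^T$, where $\delta\le1$ is a small constant. We arrange the integers $1,\dots,N-1$ in a binary tree with root $N/2$. If $2^j$ is the largest power of two dividing $\sigma$, then $\sigma$ has the interval $I_\sigma=[\sigma-2^j,\sigma+2^j]$. If $j\ge1$, its children are $\sigma\pm2^{j-1}$. We write $\hat\sigma$ for the parent of $\sigma$ and $\sigma'$ for its sibling.

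Each node carries two variables $x_\sigma$ and $y_\sigma$, and $z$ is the vector of all variables. The following pairs are said to *conflict*:

* $x_\sigma$ and $x_\tau$, if $I_\sigma$ and $I_\tau$ have disjoint interiors;
* $x_\sigma$ and $y_v$, if $v\notin I_\sigma$;
* $y_u$ and $y_v$, if $|u-v|\ge2$.

We write $i\sim j$ if $z_i$ and $z_j$ conflict. The *weight* of $z_i$ is $w_i=\mu(z_i)$, where $\mu(t)=\chi(t-2)\,t^2$. We first need a penalty that detects every conflict and still has a bounded Hessian.

**Lemma 5.1** *There is a smooth function $P(w)$, $w\ge0$, with $P(0)=0$, whose derivatives $\pi_i=\partial P/\partial w_i$ satisfy*

$$0\le\pi_i\le9\min\Big\{1,\sum_{j\sim i}w_j\Big\},\qquad \pi_i+\pi_j\ge\tfrac38\quad\text{if } i\sim j \text{ and } w_i\ge1.\tag{5.1}$$

*As a function of $z$, $P$ has a Hessian of norm at most $C$.*

**Proof.** We define three families of sets for each residue $k$ modulo $3$. In each family, any two sets are nested or disjoint. Write $I_\sigma=[l,r]$.

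* The first family assigns $[l,r)$ to $x_\sigma$ if $r\not\equiv k$, and $\{v\}$ to $y_v$ if $v\equiv k$.
* The second assigns $(l,r]$ to $x_\sigma$ if $l\not\equiv k$, and $\{v\}$ to $y_v$ if $v\equiv k$.
* The third assigns to $y_v$, if $v\not\equiv k$, the open interval that contains $v$ and lies between consecutive integers congruent to $k$.

Variables with disjoint sets conflict. Conversely, every conflicting pair has disjoint sets in one of the nine families. For a pair $x_\sigma,y_v$, take $k\equiv v$ and note that $l\not\equiv r$. For two $x$ variables, choose $k$ to avoid both right endpoints. For two $y$ variables, choose $k$ to avoid both indices. We define a penalty for each family and let $P$ be their sum.

A family with at least two members splits into two nonempty parts such that either no pair across the split is disjoint or every such pair is. If one member contains all the others, split it off. Otherwise split off a maximal member together with its subsets. Using these splits, define a mass $M$ recursively. A single variable has mass $w_i$. Parts with masses $a$ and $b$ give $M=a+b$ in a split of the first kind. In a split of the second kind they give

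$$M=a+b-\Phi(a,b),\qquad \Phi(a,b)=\frac{ab}{1+a+b}.$$

The penalty of the family is $\sum w_i-M$.

With $S=1+a+b$, we have $\Phi_a=b(1+b)/S^2\le\min\{1,b\}$, and symmetrically for $\Phi_b$. The derivative of the penalty in $w_i$ is $1-\prod(1-\Phi_a)$. The product runs over the splits of the second kind that involve $i$, and $a$ is the mass of the part containing $i$. Since $\max\{a,b\}\le M\le a+b$, and since $\Phi_a+\Phi_b\ge\frac38$ when $a+b\ge1$, we obtain (5.1).

For the Hessian, differentiate along a line $z+tp$. For each part let $e$ be the sum of $p_i^2$ over its variables. We claim that

$$(M')^2\le C_1Me,\qquad |M''|\le4C_1e.\tag{5.2}$$

For one variable this holds with a suitable $C_1$, because $\mu\ge0$ has a bounded second derivative. It is preserved under sums by the Cauchy–Schwarz inequality.

In a split of the second kind, $M'=(1-\Phi_a)a'+(1-\Phi_b)b'$. The first bound follows from the Cauchy–Schwarz inequality and $a\Phi_a+b\Phi_b\ge\Phi$. Moreover, $|\Phi_{aa}|=2\Phi_a/S$ and $|\Phi_{ab}|\le2\sqrt{(1+a)(1+b)}/S^2$, so that

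$$\big|\Phi_{aa}(a')^2+2\Phi_{ab}a'b'+\Phi_{bb}(b')^2\big|\le4C_1(\Phi_ae_a+\Phi_be_b).$$

The remaining terms of $M''$ are $(1-\Phi_a)a''+(1-\Phi_b)b''$. This proves (5.2) and the lemma. ■

If $0\le w'\le w$ and each $w_i'$ is either $0$ or at least $2$, then

$$P(w)\ge\tfrac3{32}\Big(\sum_iw_i'-\max_J\sum_{i\in J}w_i'\Big),\tag{5.3}$$

where $J$ ranges over the conflict-free sets. To see this, integrate $\frac{d}{dt}P(tw')$ over $\frac12\le t\le1$. By (5.1), the indices with $w_i'>0$ and $\pi_i(tw')<\frac3{16}$ form a conflict-free set.

We now define $G$. Let $r\ge0$ be a smooth nondecreasing function with $r'=8$ on $[-3,5]$ and $r'=0$ outside $[-4,6]$. Let $q$ be smooth, with $q=0$ on $(-\infty,3]$, $|q''|\le C$, and

$$0\le q'(t)\le\min\{2t,R\}\quad(t\ge0),\qquad q'(t)\ge\min\{\tfrac32t,R\}\quad(t\ge4).$$

For large $R$, the number $E=q(R)-\frac12R^2$ lies in $[R^2/7,R^2/2]$. Set

$$G(z)=\tfrac12\|z\|^2+\Lambda P-\sum_\sigma\Big[\chi(x_{\hat\sigma}-4)\,r(x_\sigma)+\kappa\,\chi(x_\sigma-4)\,r(3-x_{\sigma'})+d_\sigma\,r(y_\sigma)+q(y_\sigma)\Big],\tag{5.4}$$

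$$d_\sigma=\chi(x_\sigma-4)\prod_{\tau\text{ child of }\sigma}\chi(x_\tau-1).$$

At the root, the factor $\chi(x_{\hat\sigma}-4)$ is replaced by $1$ and the second term is omitted. Thus a large $x_\sigma$ raises its children and suppresses its sibling. If the descent through the tree ends at $\sigma$, then $d_\sigma$ pushes $y_\sigma$ into a well of depth $E$.

We choose $\kappa$ large, then $\delta$ small and $\Lambda$ large, and finally $R$ large. In the next two lemmas the constants do not depend on $\delta$ or $\Lambda$. A variable is *active* if it exceeds $2$ and *strong* if it exceeds $3$.

**Lemma 5.2** *We have $G(z)\ge\frac14\|z\|^2-CR^2$. There is a constant $c_1\in(0,\frac14]$ such that, if $G(z)\le-R^2/20$, then some $y_v$ is at least $2c_1R$, and the indices $v$ with $y_v\ge c_1R$ differ by at most one.*

**Proof.** Apply (5.3) with $w'=2$ for strong $x_\sigma$, with $w'=\max\{2,q(y_v)\}$ for strong $y_v$, and with $w'=0$ otherwise. The sum in (5.4) is at most $C(1+\sum w_i')$. A conflict-free set contains at most $T$ of the $x$ variables and two of the $y$ variables. For $\Lambda$ large and $\bar y=\max_v y_v$, we obtain

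$$G(z)\ge\tfrac12\|z\|^2+\tfrac12\Lambda P-C\big(T+q(\bar y)\big)\ge\tfrac14\|z\|^2+\tfrac12\Lambda P-CR^2,$$

where the second step uses $q(\bar y)\le R\|z\|$.

Suppose $G(z)\le-R^2/20$. If $\delta$ is small, the first inequality gives $q(\bar y)\ge cR^2$, and hence $\bar y\ge2c_1R$. The second gives $P\le CR^2/\Lambda$. By (5.3), two conflicting variables of size at least $c_1R$ would give $P\ge\frac3{32}c_1^2R^2$. This is impossible for $\Lambda$ large. ■

The next result shows that every approximate critical point of $G$ lies near the bottom of a well or lower.

**Lemma 5.3** *If $\|\nabla G(z)\|\le1$, then $G(z)\le-E+CT+C\Lambda$.*

**Proof.** For an active variable $z_i$, the bound $\partial_iG\le1$ gives $\Lambda\pi_i\mu'(z_i)\le Cz_i$. A strong variable therefore has $\pi_i\le\frac18$ if $\Lambda$ is large. By (5.1), no two strong variables conflict.

An active variable $z_j$ that conflicts with a strong one has $\pi_j\ge\frac14$, and so $\mu'(z_j)\le C/\Lambda$. Hence $z_j\to2$ as $\Lambda\to\infty$. Convexity of $\mu$ near $2$ then gives $\Lambda w_j\le C(z_j-2)\to0$. We may thus assume that

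$$9\Lambda w_j\max_{t\le5}\mu'(t)\le1\quad\text{whenever $z_j$ conflicts with a strong variable.}\tag{5.5}$$

We use three facts.

(a) *An active $x_\sigma$ that is not strong belongs to the root or has a strong parent. An active $y_v$ that is not strong has $d_v>0$.* Otherwise the corresponding partial derivative of $G$ exceeds $2$.

(b) *If $x_{\sigma'}\ge5$, then $x_\sigma<1$.* Indeed, $x_\sigma$ is not strong. For $x_\sigma\in[1,3]$, the partial derivative is at least $8\kappa-\max r'-\max\chi'\max r$, which exceeds $1$ by the choice of $\kappa$.

(c) *If $x_{\hat\sigma}\ge5$ and $x_{\sigma'}$ is not strong, then $x_\sigma>2$. If, in addition, $x_{\sigma'}$ conflicts with a strong variable, and no active variable other than $x_{\sigma'}$ conflicts with $x_\sigma$, then $x_\sigma>5$.* Indeed, the partial derivative in $x_\sigma$ is at most $x_\sigma-r'(x_\sigma)+\Lambda\pi\mu'(x_\sigma)$. This is less than $-1$ for $x_\sigma\le2$. Under the additional assumption it is less than $-1$ for $x_\sigma\le5$, by (5.1) and (5.5).

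The $x$ variable of the root conflicts with nothing, so the argument in (c) shows that it exceeds $5$. The strong $x$ variables lie on one branch of the tree. Let $\sigma_*$ be the deepest of their nodes, and let $\sigma_1,\dots,\sigma_k=\sigma_*$ be the branch from the root to $\sigma_*$.

We show by induction that $x_{\sigma_j}>5$ for all $j$. Assume this for the indices below $j$. By (a) and (b), the only active $x$ variable that can conflict with $x_{\sigma_j}$ is its sibling, and the sibling conflicts with $x_{\sigma_*}$. A strong $y_v$ has $v\in I_{\sigma_*}\subset I_{\sigma_j}$. By (a) and (b), any other active $y_v$ has $v=\sigma_i$ with $i\ge j-1$, and again $v\in I_{\sigma_j}$. Thus (c) completes the induction.

It follows that the active $x$ variables belong to the branch or to the children of $\sigma_*$, and that every active $y_v$ with $v\ne\sigma_*$ is strong. We claim that $d_{\sigma_*}=1$ and that no active variable conflicts with $y_{\sigma_*}$.

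If $\sigma_*$ is a leaf, the claim follows from $I_{\sigma_*}=[\sigma_*-1,\sigma_*+1]$. Otherwise both children exceed $2$ by (c), so $d_{\sigma_*}=1$. Suppose that $y_v$ is strong for some $v>\sigma_*$. Then $y_v$ conflicts with the left child, and the indices of all active $y$ variables lie in the interval of the right child. By (c) the right child is strong, contrary to the choice of $\sigma_*$. The case $v<\sigma_*$ is symmetric, and the claim follows.

The partial derivative in $y=y_{\sigma_*}$ is therefore $y-q'(y)-r'(y)$. This forces $|y-R|\le1$, and so $\frac12y^2-q(y)\le-E+1$.

It remains to bound the other terms of $G$. At most one other $y_v$ is strong. It satisfies $y_v\le R+1$, and hence $\frac12y_v^2-q(y_v)\le8$. The $x$ variables of the root and of the children of branch nodes number at most $2T+1$, and stationarity bounds each of them in absolute value by $C$. Every remaining variable satisfies $\partial_iG=z_i$, so the squares of these variables sum to at most $1$. The only possible conflict among active variables is between the children of $\sigma_*$, whose weights are at most $9$. Thus $P\le C$ by (5.1). The other terms in (5.4) are nonpositive, and the result follows. ■

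The function $G$ has exponentially many variables. We reduce their number by using nearly orthogonal vectors.

**Theorem 5.4** *There is a constant $c>0$ such that, for all $\varepsilon\le c$ and $n\ge\varepsilon^{-12}$, some $f\in\mathcal F(n,\varepsilon)$ has $\Delta\ge c$ and*

$$W(f,h)\ge h^{-2}\exp(c/\varepsilon^2),\qquad 0<h\le c.$$

**Proof.** Constants may now depend on $\Lambda$. The Hessian of $G$ is bounded, by Lemma 5.1 and because each term of the sum in (5.4) involves boundedly many variables and each variable occurs in boundedly many terms.

Hoeffding's inequality for random sign vectors provides unit vectors $u_i\in\mathbb R^d$, one for each variable, with $d\le CR^{12}$ and $|\langle u_i,u_j\rangle|\le R^{-5}$ for $i\ne j$. Let $H=G-\frac12\|z\|^2$, and define

$$\tilde G(\xi)=\tfrac12\|\xi\|^2+H(z),\qquad z_i=\langle u_i,\xi\rangle .$$

We use $\tilde G$ only on a ball $\|\xi\|\le C_3R$, where the constant $C_3$ is chosen below.

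At a point of this ball, only $O(R^2)$ of the $z_i$ exceed $\frac12$, because the Gram matrix of any $R^3$ or fewer of the $u_i$ has norm at most $2$. Let $J$ consist of these variables, the $x$ variable of the root, and, for each $x_\sigma>\frac12$, the variable $y_\sigma$ and the $x$ variables of the children and sibling of $\sigma$. Let $z_J$ be obtained from $z$ by setting the other variables to zero. Near both $z$ and $z_J$, $H$ is the same function of the variables in $J$ alone.

The matrix with columns $u_i$, $i\in J$, is within $O(R^{-3})$ of a matrix $Q$ with orthonormal columns. If $\xi_\perp$ is the component of $\xi$ orthogonal to the range of $Q$, then, as $R\to\infty$,

$$\|\xi\|^2=\|z_J\|^2+\|\xi_\perp\|^2+o(1),\qquad \tilde G(\xi)=G(z_J)+\tfrac12\|\xi_\perp\|^2+o(1),$$

$$\nabla\tilde G(\xi)=Q\nabla G(z_J)+\xi_\perp+o(1).$$

Here $\nabla G(z_J)$ is supported in $J$. For $\delta$ small and $R$ large, Lemmas 5.2 and 5.3 give the following properties on the ball, with constants independent of $C_3$:

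$$\|\nabla^2\tilde G\|\le C,\qquad \tilde G\ge\tfrac14\|\xi\|^2-CR^2,\qquad \|\nabla\tilde G\|\ge\tfrac12\ \text{ if } \tilde G\ge-0.9E.\tag{5.6}$$

Moreover, the conclusions of Lemma 5.2 about the $y_v$ hold where $\tilde G<-0.6E$.

Let $\xi_-$ and $\xi_+$ be $R$ times the vectors assigned to $y_1$ and $y_{N-1}$. Then $\tilde G(\xi_\pm)=-E+O(1)$. Since $\tilde G(0)$ and $\nabla\tilde G(0)$ are bounded, (5.6) shows that $\tilde G\le-0.9E$ on the balls $B(\xi_\pm,cR)$ and that $\tilde G\le C_2R^2$ on $[\xi_-,\xi_+]$. Choose $C_3$ so that $\tilde G\ge(C_2+1)R^2$ near the boundary of the ball.

Introduce coordinates $x$ by a similarity that takes $\xi_\pm$ to $\pm e$. It divides distances by approximately $R/\sqrt2$. With $K=\lceil R\rceil$, set

$$\ell(s)=C_2R^2-(C_2R^2+0.9E)\,\chi\Big(\frac s{K-1}\Big),\qquad U=20\,\big(1-\chi(s-K)\big)\,\chi\Big(\frac{\tilde G-\ell(s)}{0.3E}\Big),$$

where the last factor is taken to be $1$ outside the ball. Then (U1) and (U2) hold with absolute constants. Where the last factor has a nonzero derivative, we have $\tilde G>-0.9E$ and hence $\|\nabla_x\tilde G\|\ge R/4$. Since $|\ell'|\le CR$, (U3) holds.

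For (U4), let $\theta_v=\chi(y_v/(c_1R)-1)$ and $\Theta=\sum_v\theta_v$, and define the smooth function

$$\tau=\chi(2\Theta-1)\sum_v v\,\theta_v/\Theta,$$

with $\tau=0$ where $\Theta=0$. If $\rho$ is small, then $\tau=1$ on one shaft and $\tau=N-1$ on the other.

If $U<20$ and $K-1<s<K$, then $\tilde G<-0.6E$. On this open set $\Theta\ge1$, and the nonzero $\theta_v$ have at most two consecutive indices. Therefore $\nabla_x\tau=\sum_v(v-\tau)\nabla_x\theta_v/\Theta$ has norm at most $C$. Hence $\omega=d\tau$ satisfies (U4) with winding $2^T-2$.

The result follows from Lemma 3.2 and (2.4), with $R$ a small multiple of $1/\varepsilon$. ■

## 6 Upper Bounds: General Dimension

We now show that both exponents are optimal. It is convenient to allow long links temporarily. A *move* replaces a link $[x,z]$ by the links $[x,y],[y,z]$, or conversely, where the possibly degenerate triangle with vertices $x,y,z$ lies in $\Omega$.

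**Lemma 6.1** *Let $f\in\mathcal F(n,\varepsilon)$ and $0<h\le1$. If $J$ moves transform the single link $[x_a,x_b]$ into a path on which $f\le\gamma+\frac12\Delta$, then $W(f,h)\le CJ^2/(\varepsilon h)^2$.*

**Proof.** Every path that occurs has at most $J+1$ links. By (2.3), each link can be divided into $O(1/(\varepsilon h))$ pieces of length at most $h$. Each move can be carried out by sliding $y$ to or from the midpoint of $[x,z]$ in $O(1/(\varepsilon h))$ steps of length at most $h$. ■

We also use a consequence of the Hessian bound:

$$\text{if $f\le\nu$ on a set of diameter $r$, then $f\le\nu+\tfrac12r^2$ on its convex hull.}\tag{6.1}$$

The standard estimate allows the descent flow to stretch the segment by a factor $\exp(C/\varepsilon^2)$. In fixed dimension we do better by keeping only one of any group of trajectories that remain close to each other.

**Theorem 6.2** *If $f\in\mathcal F(n,\varepsilon)$ and $0<h\le1$, then*

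$$W(f,h)\le h^{-2}\exp\big(C\min\{n/\varepsilon,\ 1/\varepsilon^2\}\big).$$

**Proof.** Let $\psi_t$ be the flow of the smooth field

$$v=-\chi\Big(\frac{8(f-\gamma)}\Delta-1\Big)\frac{\nabla f}{\|\nabla f\|}.$$

This flow has speed at most $1$, does not increase $f$, and fixes $x_a$ and $x_b$. Set $r=\sqrt\Delta/10$ and $K=\lceil20/\varepsilon\rceil$. By (2.2), $\psi_{Kr}$ maps $[x_a,x_b]$ into $\{f\le\gamma+\frac14\Delta\}$.

The *itinerary* of $x\in[x_a,x_b]$ is the sequence $\psi_{jr}(x)$, $0\le j\le K$. The distance between two itineraries is the largest distance between corresponding entries. Let $\mathcal N$ be a maximal set of itineraries with mutual distances at least $r$. We bound its size in two ways.

First, (2.2) gives $\|\nabla v\|\le C/\Delta+2/(\varepsilon\sqrt\Delta)$ on $\Omega$. Since $\Delta\ge\varepsilon$, Gronwall's inequality shows that the itinerary depends on $x$ with Lipschitz constant $\exp(C/\varepsilon^2)$. Hence $|\mathcal N|\le(C/r)\exp(C/\varepsilon^2)$.

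Second, round every entry to a nearest point of a maximal $r/3$-separated subset of $\mathbb R^n$. Distinct members of $\mathcal N$ remain distinct. Successive rounded entries are within $5r/3$ of each other, and by comparison of volumes a ball of this radius contains at most $11^n$ points of the subset. The first entry has at most $(C/r)11^n$ possible values. Hence $|\mathcal N|\le(C/r)\,11^{n(K+1)}$.

The set of all itineraries is connected and is covered by the balls of radius $r$ about the members of $\mathcal N$. Thus there are points $x_0=x_a,x_1,\dots,x_M=x_b$ of the segment, with $M\le|\mathcal N|+1$, whose successive itineraries are within $2r$ of each other.

Insert $x_1,\dots,x_{M-1}$ by degenerate moves. For each $j$, pass from the path through the points $\psi_{jr}(x_i)$ to the path through the points $\psi_{(j+1)r}(x_i)$. To do so, insert the new point and delete the old one, for $i=1,\dots,M-1$ in turn. Each triangle has diameter at most $3r$ and vertices in $\{f\le\nu_0\}$, so it lies in $\Omega$ by (6.1).

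On the final path, (6.1) gives $f\le\gamma+\frac14\Delta+2r^2<\gamma+\frac12\Delta$. We have used at most $M(2K+1)$ moves, and Lemma 6.1 gives the result. ■

## 7 Upper Bounds: Three Variables

Theorem 4.2 has no analogue in $\mathbb R^3$. In that case a level set above $\gamma$ is a two-dimensional sphere, and loops on such a sphere are easy to contract. In this section *polynomial* means bounded by $\varepsilon^{-C}$.

**Theorem 7.1** *If $n\le3$, $f\in\mathcal F(n,\varepsilon)$, and $0<h\le1$, then $W(f,h)\le h^{-2}\varepsilon^{-C}$.*

**Proof.** By (2.4) we may assume that $n=3$. We first find a low path. Let $r=\sqrt\Delta/10$. Among the sequences of points in $\{f\le\gamma+\frac14\Delta\}$ that lead from $x_a$ to $x_b$ in steps of length at most $r$, take one with the fewest points. Nonconsecutive points are more than $r$ apart, so by (2.3) their number is polynomial. By (6.1), $f\le\gamma+\frac12\Delta$ on the corresponding path. Together with $[x_a,x_b]$, this path forms a closed polygon $L$ in $\{f\le\nu_0\}$.

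Next we replace a level set by a polyhedron. For $\nu>\gamma$, Morse theory [12, Chapter 6] shows that $\{f\le\nu\}$ consists of two balls joined by a one-handle. Its boundary is therefore a sphere.

Let $\tilde f$ interpolate $f$ linearly on the standard triangulation of a cubic grid with spacing $\delta=c\varepsilon^2$. On each tetrahedron, $|\tilde f-f|\le C\delta^2$ and $\|\nabla\tilde f-\nabla f\|\le C\delta$. For small $c$, (2.2) shows that $\tilde f$ increases strictly along the gradient curves of $f$ in $\{f\ge\nu_0\}$.

Take $\nu\in[\nu_0+\frac13\Delta,\nu_0+\frac23\Delta]$ different from the values at the grid points. Each of these gradient curves meets $\Sigma=\{\tilde f=\nu\}$ exactly once. Hence $\Sigma$ is a polyhedral sphere, and it can be triangulated with a polynomial number $N$ of triangles. Moreover, $\{\tilde f\le\nu\}\subset\Omega$, and $\tilde f<\nu$ on $L$.

A closed path of $k$ edges of $\Sigma$ bounds a piecewise linear disk in $\Sigma$, not necessarily embedded, with $O(kN)$ triangles. Indeed, the path decomposes into at most $k$ simple cycles and retraced edges, and each simple cycle bounds a subdisk of $\Sigma$. The same bound holds for a closed polygon of $k$ segments, each lying in one face of $\Sigma$, since $O(k)$ triangles deform it into an edge path.

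Now cone $L$ to one of its vertices. This gives a piecewise linear map $F$ of a disk into $\mathbb R^3$. Subdivide the disk into polynomially many triangles, each mapped affinely into one tetrahedron. Choose $\nu$ also to avoid the values of $\tilde f\circ F$ at the vertices.

Then $F^{-1}(\Sigma)$ is a union of disjoint simple closed polygons in the interior of the disk, with polynomially many edges in total. The part of the disk outside the outermost of these polygons is mapped into $\{\tilde f\le\nu\}$. Replace the inside of each outermost polygon by a disk in $\Sigma$ as above.

We have shown that $L$ bounds a piecewise linear disk in $\Omega$ with polynomially many triangles. Push the segment across these triangles one at a time, removing retraced links by degenerate moves. This reaches the low path in polynomially many moves, and Lemma 6.1 applies. ■

## 8 Consequences for the Elastic String Algorithm

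The elastic string algorithm [15] solves the problems

$$\min\Big\{\max_{1\le k\le m}f(x_k):\ \|x_{k+1}-x_k\|\le h_k,\ 0\le k\le m\Big\},\qquad x_0=x_a,\quad x_{m+1}=x_b,\tag{8.1}$$

for increasing $m$. For coercive functions, the analysis in [15, Section 6] requires the computed value to be at most the height of a fixed initial path. One way suggested there to meet this requirement is a solver with feasible iterates.

Consider an implementation with $h_k\le h$ whose iterates are feasible and have height at most $\nu_0+\Delta$. Suppose that each breakpoint moves by at most $h$ per iteration, and that each problem (8.1) is started on the segment or on a subdivision of the previous string. The iterates since the last start on the segment then form a run as soon as the height reaches $\gamma+\frac12\Delta$.

For the function of Theorem 4.2 and $h\le c$, the sum of $m+1$ over the iterations must reach $h^{-2}\exp(c/\varepsilon)$ before this happens. Until then, by (2.2), every highest breakpoint has gradient norm at least $c\varepsilon$. Thus, for these implementations, the convergence results of [15] cannot be strengthened to a polynomial bound on the work, even in four variables.

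Long steps do not help if the height stays below $\nu_0+\Delta$ along each step. The feasible set of (8.1) is convex, so by (2.3) such a step can be divided into $O(1/(\varepsilon h))$ short ones.

The lower bounds do not apply to methods that let the links grow long, jump over high ground, or obtain a better initial path by other means. Nor do they apply to methods that maintain no connecting path, such as those of Barutello and Terracini [2] and Lewis and Pang [13]. For fixed $n$, one can evaluate $f$ on a grid of spacing $c\Delta/\sqrt n$ in a ball of radius $C/\varepsilon$ and search the grid graph. This finds a path of height at most $\gamma+\frac12\Delta$ with polynomially many evaluations.

Theorems 6.2 and 7.1 show that a run with the stated work exists. They do not show that a particular solver finds it. We also leave open whether the factor $n$ in the exponent of Theorem 6.2 is needed for $4\le n\le1/\varepsilon$.
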